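# Heteroscedastic Sequences with Feedback: A Sharp Threshold for Learnability

Claude

*Autonomous unpublished manuscript*

**Abstract**

Anava and Mannor (2016) predict an ARCH signal and its conditional variance with regret $O(\sqrt T)$ while an adversary chooses the error distributions. We determine how far this guarantee extends when the volatility enters the mean with a coefficient $\lambda$. Throughout, the signal is bounded and its variance is bounded away from zero. Let $a$ be the vector of ARCH coefficients and let $\rho=|\lambda|\|a\|_2$. If $\rho\le1$, regret $O(\log T)$ against the true model is attainable. If $\rho>1$, $\sum_k a_k<1$ and the variance floor is small enough, every algorithm suffers linear regret, even when only one parameter is unknown. For first-order models with a small floor and $\rho\le1+\gamma$, where $0\le\gamma\le1$, the minimax regret is $\Theta(\log T+\gamma^2T)$.

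## 1. Introduction

A sequence is heteroscedastic when its conditional variance changes from round to round. In the ARCH model (Engle, 1982), this variance is a linear function of past squared errors. The errors are never observed, so a predictor must reconstruct them from its own estimates of the mean.

Anava and Mannor (2016) showed that this reconstruction needs no specific error distribution. Their adversary may pick a new distribution in every round, subject to boundedness and two conditional moments. Their Corollary 5.1 gives regret $O(\sqrt T)$ for both the signal and the variance. The analysis runs in one direction: it first bounds the error in the mean, and then treats that error as a bias in the variance problem.

In this paper we close the loop by adding the term $\lambda\sigma_t$ to the mean, as in the ARCH-in-mean model of Engle et al. (1987). An error in the variance now causes an error in the mean, which returns to the variance in later rounds. We find the exact strength of feedback at which distribution-free learning ends.

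### 1.1. Main contribution

All results are for bounded signals with a positive variance floor, and regret is measured against the true model. We call $\rho=|\lambda|\|a\|_2$ the *gain*.

**A linear lower bound above gain one.** For every order $p$ and every $(a,\lambda)$ with $\sum_k a_k<1$ and $\rho>1$, both regrets are $\Omega(T)$ if the floor is small enough. Only the variance intercept is hidden from the player (Theorem 3.2).

**Logarithmic regret up to and including gain one.** For every fixed order, a single algorithm has regret $O(\log T)$ whenever $\rho\le1$, with all coefficients unknown (Theorem 3.5).

**The rate of the transition.** For $p=1$, a small floor and gain at most $1+\gamma\le2$, the minimax regret is $\Theta(\log T+\gamma^2T)$. Thus a $\sqrt T$ guarantee is possible exactly when $\gamma=O(T^{-1/4})$ (Theorem 4.1).

**A price for dropping distributional assumptions.** Some first-order coefficients give logarithmic regret under i.i.d. uniform errors and linear regret under adversarially distributed errors (Proposition 4.3).

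### 1.2. Related Work

The closest line of work concerns *invertibility*, which asks whether the volatility recursion forgets a wrong starting value (Straumann & Mikosch, 2006; Wintenberger, 2013; Blasques et al., 2018). Sorokin (2011) showed that, for first-order EGARCH and VGARCH models with a regular i.i.d. error law, the sign of a Lyapunov exponent decides this question. Conrad and Mammen (2016) used stochastic recurrence equations to develop estimation theory for a class of GARCH-in-mean models.

It is therefore known that a stable process can have an unstable filter. These works study particular filters or estimators under stochastic assumptions on the errors. Our lower bounds apply to every predictor, and our upper bounds hold for all adaptively chosen error laws at once. We are not aware of an earlier minimax threshold or transition rate for this model. For the signal in ARMA models, logarithmic regret is due to Anava et al. (2013).

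Several of our tools are borrowed. The $\ell_2$ norm is the classical criterion for *mean-square* stability under multiplicative noise (Willems & Blankenship, 1971). For a fixed law, mean-square growth may come only from exponentially rare paths. We show that an adversary can make it typical, using a discrete form of the structure equations of Émery (1989). Our distortion estimate follows the method of hyperbolic times (Pliss, 1972; Alves et al., 2000). The potential in Section 4.2 is the functional $J_1$ of Bobkov and Ledoux (2019).

## 2. Preliminaries and Model

### 2.1. Exponential Weights

Suppose that the outcomes and the predictions of $N$ experts lie in $[-1,1]$. The exponentially weighted average with rate $1/8$ has cumulative square loss at most that of the best expert plus $8\log N$ (Cesa-Bianchi & Lugosi, 2006, Section 3.3). The same bound holds in expectation when each outcome in the losses is replaced by its conditional mean, since the conditional variances cancel.

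### 2.2. Online Prediction with Feedback

Let $\phi_t=(1,y_{t-1},\dots,y_{t-p})$, with $y_t=0$ for $t\le0$. For $t\ge1$,
$$
y_t=\mu_t+\epsilon_t,\qquad \mu_t=u^\top\phi_t+\lambda\sigma_t,\qquad h_t=\sigma_t^2=\omega+\sum_{k=1}^p a_k\epsilon_{t-k}^2. \tag{1}
$$
We write $z_t=\epsilon_t/\sigma_t$. The hidden parameter $\theta$ consists of $u,\lambda,\omega,a$ and the presample errors $\epsilon_0,\dots,\epsilon_{1-p}$. Given $\theta$, both $\mu_t$ and $h_t$ are functions of $y_{<t}$. The case $\lambda=0$ is the ARCH setting of Anava and Mannor.

After seeing $y_{<t}$, the player announces $\tilde y_t$ and $\tilde h_t$. Its regrets are
$$
\mathcal R_T^{\rm Sig}=\mathbb E\sum_{t=1}^T(\tilde y_t-\mu_t)^2,\qquad 
\mathcal R_T^{\rm Var}=\mathbb E\sum_{t=1}^T(\tilde h_t-h_t)^2.
$$
The second is the expected variance regret of Anava and Mannor. The first is the expected excess square loss over the true parameter. Our lower bounds on it also hold against the best parameter in hindsight, but we do not claim this for the upper bounds.

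### 2.3. Our Assumptions

The player knows $T$, $p$ and a floor $\omega_0\in(0,1]$. An *environment* is a parameter $\theta$ together with a law of $(y_1,\dots,y_T)$ such that:

**(A1)** $\mathbb E[z_t\mid y_{<t}]=0$ and $\mathbb E[z_t^2\mid y_{<t}]=1$.

**(A2)** $\|u\|_2\le1$, $\|(\omega,a)\|_2\le1$, $a_k\ge0$, $\omega\ge\omega_0$, and the presample errors lie in $[-1,1]$.

**(A3)** $|y_t|\le1$ for all $t$.

It follows that $|\mu_t|\le1$, $h_t\le1$ and $|\epsilon_t|\le2$. From $|\mu_1|\le1$ we also get $|\lambda|\le\Lambda:=2/\sqrt{\omega_0}$. The *parameter set* is the compact set defined by (A2) and this bound.

Our players are deterministic, so the upper bounds also cover a nature that reacts to their predictions. The lower bounds hold for randomized players as well.

## 3. Our Approach

We first study how the recursion (1) responds to a small change of parameter when the observations are held fixed. The lower bound keeps this response growing, so that ever finer digits of the parameter affect the signal. The upper bound shows that, at gain at most one, $O(\log T)$ digits suffice.

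### 3.1. Making Mean-Square Growth Deterministic

Suppose that $u=0$, the presample errors vanish, and $\rho>1$. After dropping trailing zeros of $a$, we may assume $a_p>0$. Index the coordinates of $\mathbb R^{p+1}$ by $0,\dots,p$, and put
$$
X_t=(\omega,\epsilon_{t-1}^2,\dots,\epsilon_{t-p}^2),\quad b=(1,a_1,\dots,a_p),\quad Sx=(x_0,0,x_1,\dots,x_{p-1}).
$$
Then $h_t=b^\top X_t$ and $X_{t+1}=SX_t+(y_t-\lambda\sqrt{h_t})^2e_1$. For fixed observations, the derivative $\xi_t=\partial X_t/\partial\omega$ satisfies
$$
\xi_1=e_0,\qquad \xi_{t+1}=A(z_t)\xi_t,\qquad A(z)=S-\lambda z\,e_1b^\top,
$$
where $z_t=y_t/\sigma_t-\lambda$. Since $a_p>0$, the matrix $A(z)$ is invertible for $z\ne0$.

Let $r>1$ solve $\lambda^2\sum_k a_k^2r^{-k}=1$. In Sections 3.1 and 3.2 we use the norm
$$
\|x\|^2=\sum_{j\ge0}r^{-j}(b^\top S^jx)^2,
$$
with its inner product and operator norm. It is a norm because the equations $b^\top S^jx=0$ for $j=p,p-1,\dots,0$ successively force $x_0,x_1,\dots,x_p$ to vanish.

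**Proposition 3.1.** *For a unit vector $n$, let $d=b^\top n$ and $\ell=2\lambda\langle Sn,e_1\rangle/r$. Then $|d|\le1$, $|\ell|\le2$, and*
$$
\|A(z)n\|^2=r\,[\,1+d^2(z^2-1)-d\ell z\,]. \tag{2}
$$

*Proof.* Shifting the series gives $\|Sn\|^2=r(1-d^2)$. The choice of $r$ gives $\|e_1\|^2=r/\lambda^2$. Expanding $\|Sn-\lambda zd\,e_1\|^2$ proves (2), and Cauchy–Schwarz bounds $\ell$. □

Under any law satisfying (A1), the right side of (2) has mean $r$. Let $\nu_\kappa$ be the mean-zero law on the two roots of $z^2-1=\kappa z$. Its variance is one, and the moduli of its atoms lie between $(1+|\kappa|)^{-1}$ and $1+|\kappa|$. Under $\nu_{\ell/d}$, the right side of (2) equals $r$ *for both outcomes*.

### 3.2. A Linear Lower Bound

**Theorem 3.2.** *Let $a_k\ge0$, $\sum_k a_k<1$ and $|\lambda|\|a\|_2>1$. For every sufficiently small $\omega_0$ there is $c>0$ with the following property. There are environments indexed by $\omega\in[\omega_0,2\omega_0]$, all with these $a,\lambda$, with $u=0$ and with zero presample errors, such that every player satisfies*
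$$
\mathcal R_T^{\rm Sig}\ge cT,\qquad \mathcal R_T^{\rm Var}\ge cT\qquad(T\ge p+1)
$$
*on average over a uniformly drawn $\omega$.*

We draw $\omega$ uniformly from $[1,2]$ and construct a signal bounded by a constant $Y$. Multiplying it by a small $\sqrt{\omega_0}$ then preserves $a$ and $\lambda$ and enforces (A2) and (A3). Constants in this subsection depend only on $(a,\lambda)$. Write $\alpha=\sum_k a_k$, $A_t=A(z_t)$, $N_t=\|\xi_t\|$ and $n_t=\xi_t/N_t$.

**The adversary.** The law $\nu_{\ell/d}$ needs two modifications: the signal must stay bounded, and the positions of the atoms must not reveal $\omega$.

Choose $d_0>0$ with $r^{0.9}<r(1-4d_0)$ and $r(1+4d_0)<r^{1.1}$. Let $\chi(x)=\min\{1,\max\{0,x-1\}\}$, and let $M$ be a large constant. In round $t$, nature computes $d$ and $\ell$ from $n_t$. It draws $z_t^\circ$ from $\nu_{\ell/d}$ with probability
$$
\chi(|d|/d_0)\,\bigl(1-\chi(h_t/M)\bigr),
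$$
and from $\nu_0$ otherwise. It then sets $z_t=\sqrt{1-\zeta^2}\,z_t^\circ+\zeta U_t$, where $U_t$ is independent and has the symmetric triangular density of variance one. Thus (A1) holds.

For small enough $\zeta>0$ there are $K$ and $\bar z$, with $\zeta,K,\bar z$ independent of $M$, such that:

- $|z_t|$, $|z_t|^{-1}$, $\|A_t\|$ and $\|A_t^{-1}\|$ are always at most $K$.
- If $h_t\le M$, then $r^{0.45}\le N_{t+1}/N_t\le r^{0.55}$. This follows from (2), because $\nu_0$ is then used only when $|d|<2d_0$.
- If $h_t\ge2M$, then $|z_t|\le\bar z$, where $\alpha\bar z^2<1$.

By induction,
$$
h_t\le\bar h:=\max\{2+2MK^2,\ 2/(1-\alpha\bar z^2)\},\qquad \mathbb Eh_t\le 2/(1-\alpha).
$$
Hence $|y_t|\le Y:=(|\lambda|+K)\sqrt{\bar h}$.

The conditional density of $y_t$ has the form $f(y\mid h_t,n_t)$. It is Lipschitz in $(h,n)$, uniformly over $|y|\le Y$, $1\le h\le\bar h+1$ and $\|n\|=1$. Indeed, the triangular density is Lipschitz, the atoms and masses of $\nu_{\ell/d}$ are Lipschitz on $\{|d|\ge d_0\}$, and the Lipschitz mixing probability vanishes outside this set.

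Call round $t$ *good* if the following hold, for constants $B$ and $c_0$:

**(G1)** $r^{-0.6j}N_t\le N_{t-j}\le r^{-0.4j}N_t$ for $0\le j<t$.

**(G2)** $\|A_{s-1}\cdots A_{i+1}\|\le B(t-i)r^{(s-i)/2}$ for $1\le i<s\le t$, where an empty product is the identity.

**(G3)** $f(y_i\mid h_i,n_i)\ge B^{-1}(t-i)^{-2}$ for $1\le i<t$.

**(G4)** $|b^\top\xi_t|\ge c_0N_t$.

This is a property of $(\omega,y_{<t})$. We include in it the almost sure bounds $h_s\le\bar h$ for $s\le t$ and $|y_s|\le Y$ for $s<t$.

**Lemma 3.3.** *The constants can be chosen so that, for $T\ge p+1$, the expected number of good rounds is at least $T/(4(p+1))$.*

*Proof.* Suppose that (G4) fails in all of the rounds $t,\dots,t+p$. Then $\|\xi_{t+j}-S^j\xi_t\|=O(c_0)N_t$, and so $|b^\top S^j\xi_t|=O(c_0)N_t$, for $0\le j\le p$. Since $S^j=S^p$ for $j\ge p$, this gives $N_t=O(c_0)N_t$, which is impossible for small $c_0$. Thus (G4) holds in at least $\lfloor T/(p+1)\rfloor\ge T/(2(p+1))$ rounds.

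Call round $s$ exceptional if $h_s>M$. Choose $\beta>0$ with $\beta\log(K\sqrt r)\le0.05\log r$. If (G1) fails at $t$, some window $[t-j,t-1]$ contains more than $\beta j$ exceptional rounds. Select such a window for the last failing time $t$, and repeat among the failing times at most $t-j$. The selected windows are disjoint, and each accounts for at most $j$ failing times. By Markov's inequality, the expected number of failures of (G1) is therefore at most $2T/((1-\alpha)M\beta)$. Choose $M$ to make this at most $T/(8(p+1))$.

For fixed $i$, equation (2) shows that the squared Hilbert–Schmidt norm of $A_{s-1}\cdots A_{i+1}$, divided by $r^{s-i-1}$, is a nonnegative martingale in $s$. It starts at $p+1$. The maximal inequality and a sum over $i$ bound the failure probability of (G2) by $2(p+1)/B^2$.

Finally, $|y_i|\le Y$ implies that (G3) fails with probability at most $\sum_{j\ge1}2Y/(Bj^2)\le4Y/B$. Choose $B$ so that these two probabilities sum to at most $1/(8(p+1))$. □

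**Lemma 3.4.** *There are $\eta,c_1>0$ such that the following holds. Suppose round $t$ is good for $(\omega,y_{<t})$, and let $I=\{\omega'\in[1,2]:|\omega'-\omega|\le\eta/N_t\}$. Under the posterior given $y_{<t}$, conditioned on $I$, both $h_t$ and $\mu_t$ have variance at least $c_1$.*

*Proof.* Primes denote quantities computed from $\omega'$ and the same observations. Let $g_j=(j+1)r^{-j/5}$. We show by induction on $s\le t$ that
$$
\|\xi_s'-\xi_s\|\le C\eta\,g_{t-s}N_s\qquad\text{for all }\omega'\in I. \tag{3}
$$
The case $s=1$ is trivial. Assume (3) for all $i<s$. For small $\eta$ it gives $\|\xi_i'\|\le2N_i$ throughout $I$. Integrating in $\omega'$ and using (G1),
$$
|h_i'-h_i|\le2\eta r^{-0.4(t-i)},\qquad \|A_i'-A_i\|\le C_1\eta r^{-0.4(t-i)}. \tag{4}
$$
The second bound uses $z_i'=y_i/\sqrt{h_i'}-\lambda$ and $h_i'\ge1$. Now
$$
\xi_s'-\xi_s=\sum_{i<s}A_{s-1}\cdots A_{i+1}(A_i'-A_i)\xi_i'.
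$$
Put $j=t-s$. By (G1), (G2) and (4), this sum has norm at most
$$
2BC_1\eta N_t\sum_{k\ge1}(j+k)r^{k/2-0.8(j+k)}\le C\eta(j+1)r^{-0.8j}N_t\le C\eta g_jN_s.
$$
Here $C$ depends only on $B,C_1,r$, so it can be fixed before $\eta$. This proves (3). The first bound in (4) then also holds for $i=t$.

By (3), $\|n_i'-n_i\|\le2C\eta g_{t-i}$. Together with (4), (G3) and the Lipschitz property of $f$, this gives
$$
\left|\frac{f(y_i\mid h_i',n_i')}{f(y_i\mid h_i,n_i)}-1\right|\le C_2\eta(t-i)^2g_{t-i}.
$$
The right side is summable in $t-i$. For small $\eta$, the posterior density therefore varies by a factor of at most four on $I$.

By (3) and (G4), $h_t$ is monotone on $I$ with slope of modulus at least $c_0N_t/2$, again for small $\eta$. Since $N_t\ge N_1\ge1$, we have $|I|\ge\eta/N_t$. The conditional variance of $h_t$ is thus at least $(c_0\eta)^2/192$. The claim for $\mu_t=\lambda\sqrt{h_t}$ follows because $1\le h_t\le\bar h+1$ on $I$. □

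*Proof of Theorem 3.2.* Fix $t$ and $y_{<t}$. Let $\pi$ be the posterior, and let $\Omega$ be the set of $\omega$ for which round $t$ is good. Take a compact subset of $\Omega$ carrying at least half its mass. Cover it by finitely many intervals from Lemma 3.4, and pass to a minimal subcover. No point lies in more than two of the remaining intervals. Hence every prediction satisfies
$$
\int(\tilde h_t-h_t)^2\,d\pi\ge\frac{c_1}2\sum_I\pi(I)\ge\frac{c_1}4\pi(\Omega).
$$
The same holds for the signal. Take expectations, sum over $t$ and apply Lemma 3.3. □

### 3.3. Algorithm and Analysis

> **Algorithm 1** (input: mesh $\delta$)
>
> 1. Take a minimal $\delta$-net of the parameter set in the sup norm.
> 2. For each net point $\theta'$, run (1) on the observed signal to obtain $\mu_t'$ and $h_t'$.
> 3. Predict $y_t$ by exponential weights over the values $\mu_t'$, clipped to $[-1,1]$. Call the result $\tilde y_t$.
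> 4. Predict $y_t^2$ by exponential weights over the values $(\mu_t')^2+h_t'$, clipped to $[0,1]$. Call the result $\tilde q_t$.
> 5. Output $\tilde y_t$ and $\tilde h_t=\max\{0,\tilde q_t-\tilde y_t^2\}$.

**Theorem 3.5.** *There are an absolute constant $C$ and a mesh depending only on $p,T,\omega_0$ such that, in every environment with $\rho\le1$, Algorithm 1 satisfies*
$$
\mathcal R_T^{\rm Sig}+\mathcal R_T^{\rm Var}\le Cp\log(2pT/\omega_0).
$$

*Proof.* Let $L$ be a sufficiently large absolute power of $2p/\omega_0$. Set $\eta=1/(LT)$ and $\delta=\eta^3$. Let $\theta'$ be a net point nearest to $\theta$. Write $\Delta_t=h_t'-h_t$, and let $\tau$ be the first time that $|\Delta_t|>\eta$. The event $\{t<\tau\}$ is determined by $y_{<t}$.

For $t<\tau$, Taylor expansion of the square root gives
$$
\epsilon_t'-\epsilon_t=-\frac{\lambda\Delta_t}{2\sigma_t}+O(\delta+\Delta_t^2),\qquad 
(\epsilon_t')^2-\epsilon_t^2=-\lambda z_t\Delta_t+O(\delta+\Delta_t^2),
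$$
with implied constants polynomial in $p/\omega_0$. Let $\bar\Delta_t=\Delta_t\mathbf 1\{t\le\tau\}$ and $w_t=z_t\Delta_t\mathbf 1\{t<\tau\}$, both zero for $t\le0$. Then
$$
|\bar\Delta_t|\le\Bigl|\lambda\sum_{k=1}^p a_kw_{t-k}\Bigr|+L\delta+\frac{L\eta}{p}\sum_{k=1}^p|\bar\Delta_{t-k}|. \tag{5}
$$

By (A1), the $w_t$ are orthogonal and $\mathbb Ew_t^2\le\mathbb E\bar\Delta_t^2$. Put $m_t=\max_{s\le t}(\mathbb E\bar\Delta_s^2)^{1/2}$. The first term on the right of (5) has $L^2$ norm at most $\rho m_{t-1}$, so
$$
m_t\le(1+1/T)m_{t-1}+L\delta.
$$
It follows that $m_T\le3LT\delta=3\eta^2$ and $P(\tau\le T)\le Tm_T^2/\eta^2\le9/T$.

Before $\tau$, the expert $\theta'$ predicts both conditional moments to within $O(1/T)$. Afterwards its clipped errors are bounded. Its total expected squared error is therefore $O(1)$. The net has at most $(L/\delta)^{3p+3}$ points, so Section 2.1 bounds the errors of $\tilde y_t$ and $\tilde q_t$. Finally,
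$$
|\tilde h_t-h_t|\le|\tilde q_t-\mu_t^2-h_t|+2|\tilde y_t-\mu_t|. \qquad\square
$$

**Remark.** For two runs of (1) with the same coefficients, the triangle inequality gives $(\sigma_t-\sigma_t')^2\le\lambda^2\sum_k a_k(\sigma_{t-k}-\sigma_{t-k}')^2$ for $t>p$. If $a_k=\alpha/p$, this proves contraction only for $|\lambda|<1/\sqrt\alpha$. The true threshold is $|\lambda|=\sqrt p/\alpha$.

## 4. Extensions and Applications

For first-order models we can determine the regret throughout the transition.

**Theorem 4.1.** *Let $p=1$, $\omega_0\le2^{-10}$, $0\le\gamma\le1$ and $T\ge2$. Over the environments with $\rho\le1+\gamma$, the minimax value of each of $\mathcal R_T^{\rm Sig}$ and $\mathcal R_T^{\rm Var}$ is*
$$
\Theta(\log T+\gamma^2T),
$$
*with constants depending only on $\omega_0$.*

### 4.1. The Lower Bound Near the Threshold

For the logarithmic term, take $a=\lambda=0$ and i.i.d. $y_t\in\{-1,1\}$ with mean $m\in[1/4,1/2]$ and variance $\omega=1-m^2$. Under a fixed smooth prior, the van Trees inequality (Gill & Levit, 1995) gives Bayes risk $\Omega(1/t)$ for $m$ in round $t$. The same then holds for $1-m^2$.

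Now let $\gamma>0$. Take $u=0$, $\omega=1$, $a=1/8$ and $\lambda=8(1+\gamma)$. Choose the presample error so that $x=h_1$ is uniform on $I_0=[1,2)$. We will divide the signal by 32 at the end. Given the observations, view $h_t$ as a function of $x$. Its derivative satisfies
$$
D_1=1,\qquad D_{t+1}=-(1+\gamma)z_tD_t.
$$

**The adversary.** Let $\eta$ be a small absolute constant. Let $I_t$ be the largest dyadic subinterval of $I_{t-1}$ that contains $x$ and on which $h_t$ oscillates by at most $\eta\gamma$. Put $s_t=\inf_{I_t}\sigma_t$ and $\beta=1-\gamma/4$. Using the true $\sigma_t$, define
$$
m_1=\lambda(\sigma_t/s_t-1),\qquad m_2=\sigma_t^2/s_t^2+m_1^2,\qquad q=\frac{m_2-\beta^2}{4-\beta^2}.
$$
Nature outputs $y_t=s_t(\lambda+V_t)$, where
$$
P(V_t=2)=P(V_t=-2)=\frac q2,\qquad P(V_t=\pm\beta)=\frac{1-q}2\pm\frac{m_1}{2\beta}.
$$
Both $m_1$ and $m_2-1$ are $O(\eta\gamma)$. For small $\eta$, we have $\gamma/10\le q\le\gamma/5$, and the last two probabilities are at least $1/3$. The first two moments of $V_t$ are $m_1$ and $m_2$, which gives (A1).

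At every point of $I_t$ we have $z_t=V_t+O(\eta\gamma)$, and hence
$$
(1+\gamma)|z_t|\ge1+\gamma/4,\qquad |z_t|\le2.1. \tag{6}
$$
Induction gives $h_t\le3$, so $|y_t|\le18\sqrt3<32$. The rescaled environment is therefore admissible, with $\omega=2^{-10}$.

**The remaining uncertainty.** By (6), for $s\le t$,
$$
\operatorname{osc}_{I_t}h_s\le\eta\gamma(1+\gamma/4)^{-(t-s)},\qquad\text{so}\qquad \sum_{s\le t}\operatorname{osc}_{I_t}h_s\le5\eta. \tag{7}
$$
On $I_s$, the quantity $\log|z_s|$ is a Lipschitz function of $h_s$ with an absolute constant. Thus, for small $\eta$, the derivative $D_t$ has constant sign on $I_{t-1}$ and varies there by a factor of at most two.

We claim that $\operatorname{osc}_{I_t}h_t\ge\eta\gamma/3$. If $I_t\ne I_{t-1}$, as happens for $t=1$, then the dyadic parent of $I_t$ has oscillation greater than $\eta\gamma$. Each of its halves carries at least a third of it. If $I_t=I_{t-1}$, the claim follows by induction from (6).

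Give the player $I_1,\dots,I_t$ before round $t$. On the same observations, every $x'\in I_t$ produces the same intervals. The posterior density on $I_t$ is therefore proportional to $\prod_{s<t}P_{x'}(V_s)$.

As a function of $h_s(x')$, the term $\log P_{x'}(V_s)$ has Lipschitz constant $O(1)$ if $|V_s|=\beta$, and $O(1/\gamma)$ if $|V_s|=2$. The latter case has probability at most $\gamma/5$. By the deterministic bounds in (7), the log posterior density has expected oscillation $O(\eta)$ on $I_t$.

For small $\eta$, this oscillation is at most one with probability at least $1/2$. On that event, $h_t$ and $\mu_t$ both have posterior variance $\Omega(\gamma^2)$. Summing over $t$ proves the lower bound. □

### 4.2. The Upper Bound Near the Threshold

Refining the net in Algorithm 1 by a factor $(1+\gamma)^T$ would only give $O(\log T+\gamma T)$. To obtain $\gamma^2$, we use a potential that accounts for expansion and information together.

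For a bounded random variable $h$ with distribution function $F$, define
$$
J=\int\sqrt{F(x)(1-F(x))}\,dx,\qquad 
\Gamma=\int\sqrt{F(x)(1-F(x))}\;G(x)\,dx,
$$
where $G(x)=\mathbb E[x-h\mid h\le x]$ and the integrals run over $\{0<F<1\}$. The functional $J$ is concave in the law of $h$.

**Lemma 4.2.**

*(i) $\operatorname{Var}(h)\le J^2\le40\Gamma$.*

*(ii) If $m$ is a median and $w>0$, then each of $P(h\ge m+w)$ and $P(h\le m-w)$ is at most $(64\Gamma/w^2)^2$.*

*(iii) If $f$ is $C^1$ and piecewise monotone on an interval containing the support of $h$, then $J(f(h))\le\int|f'|\sqrt{F(1-F)}$.*

*Proof.* The integrand of $J$ is the standard deviation of $\mathbf 1\{h>x\}$. Minkowski's inequality gives $\operatorname{Var}(h)\le J^2$.

For $k\ge1$, let $\ell_k$ be the length of $\{2^{-k-1}<\min(F,1-F)\le2^{-k}\}$. This set splits into two intervals, on each of which $F$ varies by a factor of at most two. On such an interval, with left endpoint $x_0$,
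$$
G(x)=\frac1{F(x)}\int_{-\infty}^xF\ge\frac{x-x_0}2,\qquad \sqrt{F(1-F)}\ge2^{-k/2-1}.
$$
Hence $\sum_k2^{-k/2}\ell_k^2\le16\Gamma$. Since $J\le\sum_k2^{-k/2}\ell_k$, Cauchy–Schwarz proves (i).

If a probability in (ii) equals $q>0$, then $\min(F,1-F)\ge q$ on an interval of length $w$. Thus
$$
w^2\le\Bigl(\sum_{2^k\le1/q}\ell_k\Bigr)^2\le16\Gamma\sum_{2^k\le1/q}2^{k/2}\le64\Gamma/\sqrt q.
$$

For (iii), consider a level $v$. For almost every $v$, the indicator $\mathbf 1\{f(h)>v\}$ is almost surely a constant plus a signed sum of the indicators $\mathbf 1\{h>x\}$ over the solutions of $f(x)=v$. Use subadditivity of the standard deviation, integrate in $v$ and change variables. □

*Proof of the upper bound in Theorem 4.1.* Constants depend only on $\omega_0$, and we may assume that $T$ is large. Set $\delta=T^{-2}$. Let $\bar y_t$ be $y_t$ rounded to a finite $\delta$-net of $[-1,1]$, with $\bar y_0=0$. Let $\bar\theta$ be $\theta$ rounded to a minimal $\delta$-net of the parameters with gain at most $1+\gamma$.

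The players that map rounded histories to $[-1,1]\times[0,1]$ form a compact convex set. In each environment, the sum of the regrets is convex and continuous on this set. By the minimax theorem (Fan, 1953), it suffices to bound the Bayes regret under every finitely supported prior on environments. Fix such a prior.

**Side information.** Let $\mathcal G_t$ be generated by $\bar\theta,\bar y_1,Z_1,\dots,\bar y_t,Z_t$. Here $Z_t$ is the integer nearest to $(h_t-m_t)/(2w)$, where $m_t$ is a median of $h_t$ given $\mathcal G_{t-1}$, and $w$ is a small constant. Let $J_t$ and $\Gamma_t$ refer to the law of $h_t$ given $\mathcal G_{t-1}$.

Put $v_t=\bar y_t-\bar u^\top(1,\bar y_{t-1})$. Then
$$
v_t=\bar\lambda\sigma_t+\epsilon_t+O(\delta),\qquad h_{t+1}=f_t(h_t)+O(\delta),\qquad f_t(x)=\bar\omega+\bar a(v_t-\bar\lambda\sqrt x)^2.
$$
The map $f_t$ is uniformly Lipschitz on $[\omega_0,1]$. So the support of $h_t$ given $\mathcal G_{t-1}$ has diameter $O(w+\delta)$ for every $t$. Choose $w$ to make this at most $2\omega_0/\Lambda^2$.

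**The drift of the potential.** Condition on $\mathcal G_{t-1}$, and fix $x$ with $0<F(x)<1$. When $h_t\le x$, the diameter bound gives $\bar\lambda^2(\sqrt x-\sigma_t)^2\le(x-h_t)/2$. Both $h_t$ and $\mathcal G_{t-1}$ are determined by the environment and $y_{<t}$. Hence (A1) and $\omega_0\le x\le1$ give
$$
\mathbb E\bigl[(v_t-\bar\lambda\sqrt x)^2/x\ \big|\ h_t\le x\bigr]\le1-G(x)/2+O(\delta). \tag{8}
$$

Let $P_-$ and $P_+$ be the laws of $\bar y_t$ given $h_t\le x$ and $h_t>x$. Let $F_{\bar y}$ be the distribution function of $h_t$ given $\bar y_t=\bar y$. By Bayes' rule,
$$
P(\bar y)\sqrt{F_{\bar y}(x)(1-F_{\bar y}(x))}=\sqrt{F(x)(1-F(x))}\sqrt{P_-(\bar y)P_+(\bar y)}. \tag{9}
$$
Since $|f_t'(x)|\le(1+\gamma)|v_t-\bar\lambda\sqrt x|/\sqrt x$, Cauchy–Schwarz and (8) yield
$$
\sum_{\bar y}\sqrt{P_-(\bar y)P_+(\bar y)}\,|f_t'(x)|\le(1+\gamma)\bigl(1-G(x)/4\bigr)+O(\delta). \tag{10}
$$

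Moving a bounded variable by $O(\delta)$ changes its distribution function by $O(\delta)$ in $L^1$. It therefore changes $J$ by $O(\sqrt\delta)=O(1/T)$. By concavity, further conditioning on $Z_t$ cannot increase the expectation of $J$. Combining these facts with Lemma 4.2(iii), (9) and (10), we obtain
$$
\mathbb E[J_{t+1}\mid\mathcal G_{t-1}]\le(1+\gamma)J_t-\frac{\Gamma_t}4+\frac CT\le J_t-\frac{\Gamma_t}8+80\gamma^2+\frac CT.
$$
The last step uses Lemma 4.2(i). Summing gives
$$
\sum_{t=1}^T\mathbb E\Gamma_t\le C(1+\gamma^2T). \tag{11}
$$

**Removing the side information.** A law $(q_j)$ on the integers has entropy at most $2\sum_{j\ne0}\sqrt{q_j}$. The variable $Z_t$ takes boundedly many values, so Lemma 4.2(ii) gives $\mathrm H(Z_t\mid\mathcal G_{t-1})\le C\,\mathbb E\Gamma_t$.

Let $\iota_t=\mathrm H(\bar y_t\mid\bar y_{<t})-\mathrm H(\bar y_t\mid\mathcal G_{t-1})$. The entropy of $\bar y_{\le T}$ is at most that of $(\bar\theta,\bar y_{\le T},Z_{\le T})$. The chain rule and (11) therefore give
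$$
\sum_t\iota_t\le\mathrm H(\bar\theta)+\sum_t\mathrm H(Z_t\mid\mathcal G_{t-1})\le C(\log T+\gamma^2T).
$$

Let the player announce the mean and variance of $\bar y_t$ given $\bar y_{<t}$. By Pinsker's inequality, the first two moments of this law differ from those given $\mathcal G_{t-1}$ by $O(\iota_t)$ in mean square.

Given $\mathcal G_{t-1}$, both $\mu_t$ and $\mu_t^2+h_t$ are within $O(\delta)$ of known Lipschitz functions of $h_t$. By Lemma 4.2(i), they differ from the moments of $\bar y_t$ given $\mathcal G_{t-1}$ by $O(\mathbb E\Gamma_t+\delta^2)$ in mean square. Both regrets are thus at most
$$
C\sum_t(\iota_t+\mathbb E\Gamma_t+\delta^2)=O(\log T+\gamma^2T). \qquad\square
$$

### 4.3. The Price of Adversarial Errors

For a fixed error law, a negative stability coefficient in the sense of Sorokin (2011) suffices for logarithmic regret.

**Proposition 4.3.** *Let $p=1$ and $q\in(0,1]$. With a suitable mesh, Algorithm 1 has both regrets $O(q^{-1}\log(2T/\omega_0))$ in every environment whose $z_t$ are i.i.d. with $\mathbb E|a\lambda z_t|^q\le1$. Such a $q$ exists whenever $\mathbb E\log|a\lambda z_t|<0$.*

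*Proof.* In the proof of Theorem 3.5, take $\eta=T^{-1/q}/L$ and $\delta=\eta T^{-3/q}/L$. Raising (5) to the power $q$ gives
$$
\mathbb E|\bar\Delta_t|^q\le(1+1/T)\mathbb E|\bar\Delta_{t-1}|^q+\eta^qT^{-3}.
$$
Hence $P(\tau\le T)\le3/T$, and the rest of that proof applies. The last claim follows from $(x^q-1)/q\downarrow\log x$ as $q\downarrow0$. □

For $z_t$ uniform on $[-\sqrt3,\sqrt3]$, the logarithmic condition reads $\rho<e/\sqrt3\approx1.57$. Take $a=1/4$, $\lambda=5$ and a small $\omega$, so that (A3) holds and $\rho=1.25$. The regret is logarithmic under uniform errors, and it is linear against the adversary of Theorem 3.2. The conditional mean and variance obey the same equations in both cases.

## 5. Conclusion and Discussion

For bounded signals with a small positive variance floor and $\sum_k a_k<1$, distribution-free ARCH prediction tolerates volatility feedback exactly up to $|\lambda|\|a\|_2=1$. Beyond this point, an adversary can use the skewness of the errors to turn mean-square instability into instability along typical paths. This requires $|\lambda|>1$, so weak feedback is always learnable.

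Two questions remain open. The first is whether the quadratic rate of Theorem 4.1 holds for $p\ge2$. The second is computational: Algorithm 1 uses a number of experts that is polynomial in $T$ only for fixed $p$, and the player in Section 4.2 comes from a minimax argument.
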